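# Estimating directed dependence via dimension reduction: functional limit theorems and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random vector $(\mathbf X,Y)$ with copula $A$, Fuchs introduced a bivariate copula $\psi(A)$ that describes the directed dependence of $Y$ on $\mathbf X$. He proved that a nearest neighbour estimator $D_n$ converges to $\psi(A)$ pointwise almost surely. Under the same hypothesis, continuity of the marginals, we determine the fluctuations of $D_n$ in the supremum norm in every dimension. We prove a Dvoretzky–Kiefer–Wolfowitz inequality, a functional Gaussian approximation, a moderate deviation principle on the whole moderate range, and a functional law of the iterated logarithm that gives the exact almost sure size of the error. No density and no smoothness are needed. Under regularity conditions all limits are explicit. As applications we obtain moderate deviations and laws of the iterated logarithm for the Azadkia–Chatterjee coefficient and for the estimated copula correlation under general dependence.

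*Keywords:* Copulas, Directed dependence, Empirical processes, Law of the iterated logarithm, Markov product, Moderate deviations.

*MSC 2020:* Primary 62H20; Secondary 60F10, 60F17.

## 1. Introduction

Measures of directed dependence express how far a response $Y$ is determined by predictors $\mathbf X=(X_1,\dots,X_d)$. A prominent example is the coefficient $T$ of Azadkia and Chatterjee [1], which builds on [5, 9].

Fuchs [14] showed that several such measures are functionals of one bivariate copula. Let $(\mathbf X,Y)$ have continuous marginals and copula $A$, let $G$ be the distribution function of $Y$, and put $V:=G(Y)$. If $V'$ is a conditionally independent copy of $V$ given $\mathbf X$, this copula is
$$
\psi(A)(s,t):=P(V\le s,V'\le t)=E\big(K_s(\mathbf X)K_t(\mathbf X)\big),\qquad K_s(\mathbf x):=P(V\le s\mid \mathbf X=\mathbf x).
$$
Its Spearman's footrule is $T$, its Spearman's rho is the copula correlation $R^2$, and its Gini's gamma is a measure of indifference $Q$.

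Let $(\mathbf X_i,Y_i)$, $i\ge1$, be independent copies of $(\mathbf X,Y)$. Among the first $n$ observations, let $R_i$ be the rank of $Y_i$ and $N(i)$ the index of the Euclidean nearest neighbour of $\mathbf X_i$. The main theorem of [14] (Theorem 7 there) states that
$$
D_n(s,t):=\frac1n\sum_{i=1}^n \mathbf 1\Big\{\frac{R_i}{n+1}\le s,\ \frac{R_{N(i)}}{n+1}\le t\Big\}
$$
converges to $\psi(A)(s,t)$ almost surely for each $(s,t)$. Its proof contains a concentration inequality at a fixed point. Limbach [19] used the theorem to prove consistency of further plug-in estimators.

Finer results have concerned scalar statistics, above all the estimator $T_n$ of $T$. Its asymptotic normality was proved under independence in [6, 23] and under general dependence by Lin and Han [20]. See [15] for its variance, [2] for its bias, and [8] for efficient alternatives. For Chatterjee's coefficient, where $d=1$ and right neighbours are used, Kroll [18] proved asymptotic normality by empirical process methods. This is the closest precedent for our Gaussian approximation. Moderate deviations for that coefficient under independence are obtained in [21].

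In stochastic geometry, moderate deviations and iterated logarithm laws for nearest neighbour functionals are known for points with a regular intensity [3, 11, 17]. In particular, [3] proves moderate deviation principles for Poisson input, and the upper half of a scalar law of the iterated logarithm for samples of fixed size.

Here we treat the whole function $D_n$ in the supremum norm, assuming no more than [14]. Theorem 1 gives

1. a sub-Gaussian inequality whose constant depends only on $d$;
2. an approximation in distribution by an explicit transform of a Gaussian process;
3. matching moderate deviation bounds at all scales between $n^{-1/2}$ and $1$;
4. a functional law of the iterated logarithm, and with it the exact almost sure size of $\sup|D_n-\psi(A)|$.

We are not aware of earlier results of these four kinds for $D_n$.

There are two difficulties. The neighbour graph changes as the sample grows, and without a density there is no local Poisson approximation. We handle both with a variance-sensitive exponential inequality (Lemma 3) that uses only exchangeability and the bounded in-degree of the graph.

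Section 2 contains the main theorem and its explicit form in regular models. Section 3 treats the estimators of $T$, $R^2$ and $Q$. All proofs are in the Appendix.

We write $\mathbb I:=[0,1]$, $\mu:=P^{\mathbf X}$ and $V_i:=G(Y_i)$, and take $n\ge3$. The symbols $M$, $W$ and $\Pi$ denote the comonotonicity, countermonotonicity and independence copulas. The supremum norm is $\|\cdot\|$, with associated distance $\operatorname{dist}$, and $\omega(h,\delta):=\sup_{|z-z'|_\infty\le\delta}|h(z)-h(z')|$. Weak convergence $\rightsquigarrow$ and the bounded Lipschitz distance in $\ell^\infty(\mathbb I^2)$ are understood as in [25].

Distance ties are broken with i.i.d. uniform variables $\xi_{ij}$ that are independent of the sample: index $i$ orders the other indices $j$ lexicographically by $(|\mathbf X_j-\mathbf X_i|,\xi_{ij})$. For each fixed $n$ this is the random tie-breaking of [14]. Keeping the same $\xi_{ij}$ for all $n$ matters only for the iterated logarithm laws.

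## 2. The fluctuations of the copula estimator

### 2.1. Arbitrary distributions

Define
$$
H_n(s,t):=\frac1n\sum_{i=1}^n\mathbf 1\{V_i\le s,\ V_{N(i)}\le t\},\qquad \psi_n:=EH_n,\qquad \mathbb H_n:=\sqrt n\,(H_n-\psi_n).
$$
Thus $\psi_n$ is the distribution function of $(V_1,V_{N(1)})$, which we regard as defined on all of $\mathbb R^2$.

Let $\mathbb G_n$ be the centred Gaussian process on $\mathbb I^2$ with the same covariance as $\mathbb H_n$. We shall see that it has a continuous version. The unit ball of its reproducing kernel Hilbert space is
$$
\mathcal B_n:=\big\{(s,t)\mapsto E(\zeta\,\mathbb H_n(s,t))\ :\ E\zeta^2\le1\big\}.
$$
The effect of ranking is described by the map
$$
\Psi_n(h)(s,t):=\psi_n\big(s-h(s,1),\,t-h(t,1)\big)+h(s,t).
$$
This is a nonlinear form of the usual correction for empirical copulas; compare [22]. Finally, put
$$
\mathcal E_n(a):=\{\Psi_n(ah):h\in\mathcal B_n\},\qquad a_n:=\sqrt{\frac{2\log\log n}{n}} .
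$$
The sets $\mathcal E_n(a)$ are deterministic.

**Theorem 1.** *Let $(\mathbf X,Y)$ have continuous marginals and copula $A$. Then $\|\psi_n-\psi(A)\|\to0$, and the following statements hold.*

*(i) There is a constant $C$, depending only on $d$, such that for all $n$ and all $y>0$,*
$$
P\big(\sqrt n\,\|D_n-\psi_n\|>y\big)\le Ce^{-y^2/C}.
$$

*(ii) The bounded Lipschitz distance between*
$$
\sqrt n\,\big(D_n-\psi(A)\big)\qquad\text{and}\qquad \sqrt n\,\big(\Psi_n(\mathbb G_n/\sqrt n)-\psi(A)\big)
$$
*tends to zero.*

*(iii) Let $b_n>0$ satisfy $b_n\to0$ and $nb_n^2\to\infty$. For all $r,\varepsilon>0$,*
$$
\limsup_{n\to\infty}\frac1{nb_n^2}\log P\big(\operatorname{dist}(D_n,\mathcal E_n(rb_n))\ge\varepsilon b_n\big)\le-\frac{r^2}2,
$$
$$
\liminf_{n\to\infty}\frac1{nb_n^2}\log\inf_{F\in\mathcal E_n(rb_n)}P\big(\|D_n-F\|<\varepsilon b_n\big)\ge-\frac{r^2}2 .
$$

*(iv) Almost surely, $\operatorname{dist}(D_n,\mathcal E_n(a_n))=o(a_n)$. For every deterministic sequence $F_n\in\mathcal E_n(a_n)$, almost surely $\liminf_n\|D_n-F_n\|/a_n=0$. Consequently, with $r_n:=\sup_{F\in\mathcal E_n(a_n)}\|F-\psi(A)\|$,*
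$$
\limsup_{n\to\infty}\frac{\|D_n-\psi(A)\|-r_n}{a_n}=0\qquad\text{almost surely}. \tag{1}
$$
*Moreover, $r_n=\|\psi_n-\psi(A)\|+O(a_n)$.*

**Remark 1.**

1. Each of (i) and (iv) implies [14, Theorem 7].
2. Part (iii) is a moderate deviation principle in the form of Freidlin and Wentzell. Part (iv) is the analogue of Finkelstein's theorem [13] for the empirical distribution function. Letting the approximating objects depend on $n$ is what allows us to dispense with assumptions on $\mu$ and $A$.
3. The centring $\psi_n$ in (i) cannot be replaced by $\psi(A)$. Let $X$ be uniform on $\mathbb I$ and $Y=kX \bmod 1$. Then $\psi(A)=M$. As $k\to\infty$, the pair $(X,Y)$ converges weakly to an independent pair, so $\psi_n\to\Pi$ for each fixed $n$. See [4] for this discontinuity phenomenon.

### 2.2. Explicit limits

Put
$$
c_{\mathbf x}(s,t):=K_{s\wedge t}(\mathbf x)-K_s(\mathbf x)K_t(\mathbf x)\ \ge 0.
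$$
When no point $\mathbf x$ is indicated, $K_s$ and $c$ are evaluated at $\mathbf X$.

Add the origin to a homogeneous Poisson process in $\mathbb R^d$ and form the nearest neighbour graph. Let $\mathfrak q_d$ be the probability that the origin is the nearest neighbour of its nearest neighbour, and let $\mathfrak o_d$ be the variance of its in-degree. These constants are familiar from [16, 23]. With
$$
\zeta_{s,t}:=K_t\mathbf 1\{V\le s\}+K_s\mathbf 1\{V\le t\}-K_sK_t,
$$
let $\mathbb G$ be the centred Gaussian process with
$$
\begin{aligned}
\operatorname{cov}\big(\mathbb G(s,t),\mathbb G(s',t')\big)={}&\operatorname{cov}(\zeta_{s,t},\zeta_{s',t'})\\
&+E\big(c(s,s')c(t,t')+\mathfrak q_d\,c(s,t')c(t,s')+\mathfrak o_d\,K_sK_{s'}\,c(t,t')\big).
\end{aligned}\tag{2}
$$
Let $\mathcal B$ be the unit ball of its reproducing kernel Hilbert space. We use the following condition.

**(S)** The map $s\mapsto K_s$ is continuously differentiable from $(0,1)$ to $L^1(\mu)$.

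By Scheffé's lemma, (S) holds if $V$ has a conditional density $k_s(\mathbf x)$ that is continuous in $s\in(0,1)$ and satisfies $Ek_s(\mathbf X)=1$ for all such $s$. This covers nondegenerate Gaussian copulas and EFGM copulas in every dimension. Under (S), define
$$
\dot\Psi h(s,t):=h(s,t)-\partial_1\psi(A)(s,t)\,h(s,1)-\partial_2\psi(A)(s,t)\,h(t,1),
$$
where a partial derivative is read as $0$ if its own variable is $0$ or $1$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\mathbf X$ has a Lebesgue density. Then $\mathbb H_n\rightsquigarrow\mathbb G$ and $\mathbb G_n\rightsquigarrow\mathbb G$. If also (S) holds, then $\sigma^2:=\sup_{s,t}\operatorname{var}\dot\Psi\mathbb G(s,t)$ is positive, and:*

*(i) $\sqrt n\,(D_n-\psi_n)\rightsquigarrow\dot\Psi\mathbb G$.*

*(ii) For $b_n$ as in Theorem 1(iii), $(nb_n^2)^{-1}\log P(\|D_n-\psi_n\|>b_n)\to-1/(2\sigma^2)$.*

*(iii) Almost surely, the sequence $(D_n-\psi_n)/a_n$ is relatively compact and its set of limit points is $\dot\Psi\mathcal B$. In particular, $\limsup_n\|D_n-\psi_n\|/a_n=\sigma$.*

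To centre at $\psi(A)$ we need a bound on the bias. The second part of the next lemma is a uniform counterpart of [2, Theorem 3.1], which concerns $T_n$.

**Lemma 1.** *Let $0<L<\infty$.*

*(i) If $d=1$ and every $K_t$ has total variation at most $L$, then $\|\psi_n-\psi(A)\|\le2L/n$.*

*(ii) Let $\mathbf X$ have a bounded density $p$ with bounded support $\mathcal S$. Suppose that*

- *every $K_t$ is $L$-Lipschitz on $\mathcal S$;*
- *$\int|p(\mathbf x+\mathbf v)-p(\mathbf x)|\,d\mathbf x\le L|\mathbf v|$ for all $\mathbf v$;*
- *$\mu(B(\mathbf x,r))\ge r^d/L$ for all $\mathbf x\in\mathcal S$ and $r\le\operatorname{diam}\mathcal S$.*

*Then $\|\psi_n-\psi(A)\|=O(n^{-2/d})$.*

The following consequence is immediate.

**Corollary 1.** *Under the hypotheses of Theorem 2 and of either part of Lemma 1, one may replace $\psi_n$ by $\psi(A)$ in Theorem 2(i) if $d\le3$, and in Theorem 2(ii) and (iii) if $d\le4$.*

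**Example 1.** Let $\mathbf X$ have a density. Items 2 and 3 cover the two models simulated in [14].

1. (Independence) If $\mathbf X$ and $Y$ are independent, then $\psi_n=\Pi$ and Theorem 2 applies for every $d$. For $d=1$,
$$
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ \|D_n-\Pi\|=\sqrt{\frac{48}{343}}\qquad\text{almost surely}.
$$
2. (Gaussian copula) For $d=1$ and correlation in $(-1,1)$, condition (S) holds and each $K_t$ is monotone. Hence all of Theorem 2 holds with centring $\psi(A)$.
3. (Marshall–Olkin copula) Let $A(u,v)=\min\{v,uv^{1-\beta}\}$ with $0<\beta<1$. Then $\psi(A)$ is not differentiable on the diagonal. Nevertheless, Theorem 2(i)–(iii) hold with centring $\psi(A)$ and
$$
\dot\Psi h(s,t)=h(s,t)-v^{1-\beta}h(u,1)-(1-\beta)uv^{-\beta}h(v,1),\qquad u=s\wedge t,\quad v=s\vee t .
$$

## 3. Applications

Spearman's footrule, Spearman's rho and Gini's gamma are given by
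$$
\phi(F)=6\int_0^1F(t,t)\,dt-2,\qquad \varrho_S(F)=12\int_{\mathbb I^2}F(s,t)\,ds\,dt-3,
$$
$$
\gamma(F)=4\int_0^1\big(F(t,t)+F(t,1-t)\big)\,dt-2 .
$$
For these functionals, neither a density nor condition (S) is needed.

**Theorem 3.** *Let $(\mathbf X,Y)$ have continuous marginals, and suppose that $Y$ is not almost surely a measurable function of $\mathbf X$. Let $\theta\in\{\phi,\varrho_S,\gamma\}$. If $\theta=\gamma$, suppose also that $P(V+V'=1)=0$. Then $\operatorname{var}\theta(D_n)$ is of exact order $1/n$, and $E\theta(D_n)=\theta(\psi_n)+o(n^{-1/2})$. The standardized statistic*
$$
\theta_n^*:=\frac{\theta(D_n)-E\theta(D_n)}{\sqrt{\operatorname{var}\theta(D_n)}}
$$
*has the following properties.*

*(i) $\theta_n^*\rightsquigarrow N(0,1)$.*

*(ii) $\lambda_n^{-2}\log P(\pm\theta_n^*>\lambda_n)\to-1/2$ whenever $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$.*

*(iii) $\limsup_n\pm\theta_n^*/\sqrt{2\log\log n}=1$ almost surely.*

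### 3.1. The Azadkia–Chatterjee coefficient

The statistic of [1] is
$$
T_n=\frac6{n^2-1}\sum_{i=1}^n\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1}.
$$
Direct integration shows that $(n\phi(D_n)-1)/(n-1)$ is this statistic for the sample $(\mathbf X_i,-Y_i)$. Applying Theorem 3 to $(\mathbf X,-Y)$ gives (i)–(iii) for $T_n$. Part (i) recovers the theorem of Lin and Han [20], while (ii) and (iii) go beyond it. In particular, unless $Y$ is a function of $\mathbf X$,
$$
\limsup_{n\to\infty}\frac{\pm(T_n-ET_n)}{\sqrt{2\operatorname{var}(T_n)\log\log n}}=1\qquad\text{almost surely}.
$$

### 3.2. Copula correlation and indifference

The plug-in estimators of $R^2$ and $Q$ from [14] are $\varrho_S(D_n)$ and $\gamma(D_n)$. Theorem 3 covers the first whenever $Y$ is not a function of $\mathbf X$. For the second, the additional hypothesis cannot be dropped.

**Example 2.** Let $d=1$, let $X$ have a density, and let $A=(M+W)/2$. Then $Q=0$ and $\gamma(\psi_n)=O(1/n)$. However,
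$$
\sqrt n\,\gamma(D_n)\rightsquigarrow Z+\int_0^1|\mathbb B(t)+\mathbb B(1-t)|\,dt,
$$
where $(Z,\mathbb B)$ is centred Gaussian and $\mathbb B$ is a Brownian bridge. The limit has mean $\frac23\sqrt{2/\pi}$. Thus a test of $Q=0$ cannot in general be calibrated by a centred normal law.

## Appendix A. Proofs

The constant $C$ may change from line to line. In Lemmas 2–4 it depends only on $d$ and, where present, on $L$.

Put $Z_i:=(\mathbf X_i,V_i)$. Almost surely the $\mathbf X_i$ are distinct, and so are the $V_i$. The joint law of the variables $Z_i$ and $\xi_{ij}$ is invariant under relabelling of the indices.

For a finite set $I\subset\mathbb N$ and $i\in I$, let $N_I(i)$ and $N'_I(i)$ be the first and second neighbours of $i$ within $I$. For a bounded measurable function $f$, define
$$
S_I(f):=\sum_{i\in I}f(Z_i,Z_{N_I(i)}),\qquad U_I(f):=\sum_{i\in I}\big(|f(Z_i,Z_{N_I(i)})|+|f(Z_i,Z_{N'_I(i)})|\big).
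$$
Terms involving a nonexistent neighbour are zero. For $I=\{1,\dots,n\}$ we write $S_n$, $U_n$, $N$ and $N'$. With $f_{s,t}(Z_i,Z_j):=\mathbf 1\{V_i\le s,V_j\le t\}$ we have $nH_n(s,t)=S_n(f_{s,t})$.

The first lemma goes back to Stone [24].

**Lemma 2.** *(i) There is $\kappa=\kappa(d)$ such that each $k\in I$ is the first or second neighbour of at most $\kappa$ indices in $I$.*

*(ii) Uniformly for $g$ in any compact subset of $L^1(\mu)$,*
$$
E|g(\mathbf X_{N(1)})-g(\mathbf X_1)|+E|g(\mathbf X_{N'(1)})-g(\mathbf X_1)|\to0 .
$$

**Proof.** Cover $\mathbb R^d$ by finitely many cones with nonempty interior, within each of which all angles are smaller than $\pi/3$. Place their apex at $\mathbf X_k$. If $\mathbf X_i$ and $\mathbf X_j$ lie in the same cone and $0<|\mathbf X_j-\mathbf X_k|\le|\mathbf X_i-\mathbf X_k|$, then $|\mathbf X_i-\mathbf X_j|<|\mathbf X_i-\mathbf X_k|$. So each cone contributes at most two indices, which proves (i).

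By (i) and exchangeability, every $g\ge0$ satisfies
$$
Eg(Z_{N(1)})+Eg(Z_{N'(1)})\le\kappa\,Eg(Z_1). \tag{A.1}
$$
Since $\mathbf X_1$ lies in the support of $\mu$, both of its neighbours converge to it almost surely. This gives (ii) for bounded continuous $g$. Density in $L^1(\mu)$ and (A.1) extend it to all $g$, and a finite net gives uniformity on compact sets. ∎

Since $\psi_n(s,t)=E(K_s(\mathbf X_1)K_t(\mathbf X_{N(1)}))$ and $\{K_t:t\in\mathbb I\}$ is compact in $L^1(\mu)$, Lemma 2 yields $\|\psi_n-\psi(A)\|\to0$. Moreover, (A.1) gives
$$
|\psi_n(s,t)-\psi_n(s',t')|\le|s-s'|+\kappa|t-t'|,\qquad \|\Psi_n(h)-\Psi_n(h')\|\le(2+\kappa)\|h-h'\|. \tag{A.2}
$$

### An exponential inequality

Call a function $\Phi$ of $(Z_i,\xi_{ij})_{i,j\in I}$ *stable* if, for each $k\in I$, there is a function $\Phi^{(k)}$ of $(Z_i,\xi_{ij})_{i,j\in I\setminus\{k\}}$ such that $\Delta_k:=\Phi-\Phi^{(k)}$ satisfies $|\Delta_k|\le C$. By Lemma 2(i), deleting an index changes at most $\kappa+1$ summands of $S_I(f)$ or $U_I(f)$. Both are therefore stable.

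Label $I$ as $1,\dots,m$ and put $\mathcal F_k:=\sigma(Z_i,\xi_{ij}:i,j\le k)$. The variables added at step $k$ are independent of $\mathcal F_{k-1}\vee\sigma(\Phi^{(k)})$. Hence
$$
M_k:=E(\Phi\mid\mathcal F_k)-E(\Phi\mid\mathcal F_{k-1})=E(\Delta_k\mid\mathcal F_k)-E(\Delta_k\mid\mathcal F_{k-1}).
$$
It follows that
$$
|M_k|\le C,\qquad E(M_k^2\mid\mathcal F_{k-1})\le C\,E(|\Delta_k|\mid\mathcal F_{k-1}). \tag{A.3}
$$
In particular, the Azuma–Hoeffding bound holds:
$$
\log Ee^{u(\Phi-E\Phi)}\le C|I|u^2,\qquad u\in\mathbb R. \tag{A.4}
$$
The next lemma gains a small factor over (A.4).

**Lemma 3.** *Let $|I|\le n$, $|f|\le L$ and $0<\eta\le1$. Suppose that either*

*(a) $\Phi=S_I(f)$ and $EU_I(f)\le Ln\eta^2$; or*

*(b) $\Phi=S_I(f)-S_J(f)$, where $J\subset I$ and $|I\setminus J|\le Ln\eta^2$.*

*Then*
$$
\log Ee^{u(\Phi-E\Phi)}\le Cn\eta u^2\qquad\text{for }|u|\le\eta^2 .
$$
*In particular, $\operatorname{var}\Phi\le Cn\eta$.*

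**Proof.** Define $\Phi^{(k)}$ by deleting $k$ from $I$ and, in case (b), from $J$. We have $S_I(f)-S_{I\setminus\{k\}}(f)=\sum_{i\in I}\tau^I_{ik}$, where
$$
\tau^I_{ik}:=\mathbf 1\{k=i\}f(Z_i,Z_{N_I(i)})+\mathbf 1\{k=N_I(i)\}\big(f(Z_i,Z_{N_I(i)})-f(Z_i,Z_{N_I'(i)})\big).
$$
In case (a) this gives $\sum_k|\Delta_k|\le U:=2U_I(f)$.

In case (b), an index $i\in J$ satisfies $\tau^I_{ik}=\tau^J_{ik}$ for all $k$ unless one of its first two neighbours in $I$ belongs to $I\setminus J$. There are at most $\kappa|I\setminus J|$ such exceptional indices. Since $\sum_k|\tau^I_{ik}|\le3L$, and likewise for $J$, we get
$$
\sum_k|\Delta_k|\le U:=3L(1+2\kappa)|I\setminus J| .
$$
In both cases $U$ is nonnegative and stable, and $EU\le Cn\eta^2$.

Label $I$ as $1,\dots,m$, with $I\setminus J$ first in case (b). Call $k$ *regular* if $m-k+1>\eta n$ and, in case (b), $k\in J$. At most $(1+L)\eta n$ indices are not regular.

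If $k$ is regular and $j\ge k$, exchanging $k$ and $j$ preserves the index sets and the variables generating $\mathcal F_{k-1}$. Therefore
$$
E(|\Delta_k|\mid\mathcal F_{k-1})=\frac1{m-k+1}\sum_{j=k}^mE(|\Delta_j|\mid\mathcal F_{k-1})\le\frac{E(U\mid\mathcal F_{k-1})}{\eta n}.
$$
By (A.3),
$$
\langle M\rangle:=\sum_{k=1}^mE(M_k^2\mid\mathcal F_{k-1})\le C\eta n+\frac C\eta\cdot\frac1m\sum_{k=1}^mE(U\mid\mathcal F_{k-1}). \tag{A.5}
$$

The $M_k$ are bounded martingale differences. So there is a constant $C_1$ such that, for $|u|\le1$,
$$
E(e^{2uM_k}\mid\mathcal F_{k-1})\le\exp\big(C_1u^2E(M_k^2\mid\mathcal F_{k-1})\big).
$$
Hence $E\exp(2u(\Phi-E\Phi)-C_1u^2\langle M\rangle)\le1$, and the Cauchy–Schwarz inequality gives
$$
Ee^{u(\Phi-E\Phi)}\le\big(Ee^{C_1u^2\langle M\rangle}\big)^{1/2}.
$$
Insert (A.5), apply Jensen's inequality to the average and to the conditional expectations, and use (A.4) for $U$. This yields
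$$
\log Ee^{u(\Phi-E\Phi)}\le Cn\eta u^2+\log Ee^{Cu^2U/\eta}\le Cnu^2\big(\eta+u^2/\eta^2\big).
$$
For $|u|\le\eta^2$ this is the asserted bound. Letting $u\to0$ gives the variance bound. ∎

If $|s-s'|\le\delta$ and $|t-t'|\le\delta$, then (A.1) shows that
$$
EU_I(f_{s,t}-f_{s',t'})\le(2+\kappa)|I|\delta. \tag{A.6}
$$
Thus Lemma 3 gives, for $z,z'\in\mathbb I^2$ and $m\le n$,
$$
\operatorname{var}\big(\mathbb H_n(z)-\mathbb H_n(z')\big)\le C|z-z'|_\infty^{1/2},\qquad
\operatorname{var}\big(\mathbb H_n(z)-\sqrt{m/n}\,\mathbb H_m(z)\big)\le C(1-m/n)^{1/2}. \tag{A.7}
$$
Let $\mathcal C_0$ be the space of continuous functions $h$ on $\mathbb I^2$ with $h(0,1)=h(1,1)=0$. By (A.7) and the Arzelà–Ascoli theorem, $\bigcup_n\mathcal B_n$ is relatively compact in $\mathcal C_0$. By Kolmogorov's criterion, applied to high Gaussian moments, the $\mathbb G_n$ have continuous versions that form a tight sequence in $\mathcal C_0$.

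### Equicontinuity and moment generating functions

For $(r,s,t)\in\mathbb I^3$, define
$$
\mathbb W_n(r,s,t):=n^{-1/2}\big(S_{\lfloor nr\rfloor}(f_{s,t})-ES_{\lfloor nr\rfloor}(f_{s,t})\big).
$$
Then $\mathbb W_n(m/n,\cdot)=\sqrt{m/n}\,\mathbb H_m$.

**Lemma 4.** *Let $1\le\lambda_n=o(\sqrt n)$ and $\varepsilon,\Lambda>0$. There are $\delta>0$ and $n_0$, depending only on $d$, $\varepsilon$, $\Lambda$ and $(\lambda_n)$, such that*
$$
P\big(\omega(\mathbb W_n,\delta)>\varepsilon\lambda_n\big)\le e^{-\Lambda\lambda_n^2},\qquad n\ge n_0 .
$$

**Proof.** Let $z,z'\in\mathbb I^3$ satisfy $|z-z'|_\infty\le\delta$, where $1/n\le\delta\le1$. Split the increment of $\mathbb W_n$ into a change of $r$ and a change of $(s,t)$. Take $\eta=\delta^{1/5}$. Apply Lemma 3(b) to the first change, and Lemma 3(a) with (A.6) to the second. Markov's inequality with $u=\pm y/\sqrt{n\eta}$ gives
$$
P\big(|\mathbb W_n(z)-\mathbb W_n(z')|>C\delta^{1/10}y\big)\le4e^{-y^2},\qquad 0\le y\le\sqrt{n\delta}. \tag{A.8}
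$$

Let $\Omega_j$ be the largest absolute increment of $\mathbb W_n$ between points of $(2^{-j}\mathbb Z\cap\mathbb I)^3$ at distance at most $2^{-j}$. There are at most $216\cdot8^j$ such pairs. Choose $j_n$ with
$$
2^{-j_n}\le(\lambda_n/\sqrt n)^{3/2}<2^{1-j_n}.
$$
Then $\sqrt n\,2^{-j_n}=o(\lambda_n)$ and $j_n=O(\log n)$. For large $n$,
$$
n2^{-j_n}\ge\tfrac12\lambda_n^{3/2}n^{1/4}\ge\Lambda\lambda_n^2+4j_n .
$$
So (A.8) applies at every level $j\le j_n$ with $y^2=\Lambda\lambda_n^2+4j$. For a sufficiently large fixed $j_0$, a union bound shows that, outside an event of probability at most $e^{-\Lambda\lambda_n^2}$,
$$
\Omega_j\le C\lambda_n2^{-j/10}\sqrt{\Lambda+4j}\qquad\text{for all } j_0\le j\le j_n .
$$

It remains to pass from the finest grid to arbitrary points. By stability, rounding $r$ down to this grid changes $\mathbb W_n$ by at most $C\sqrt n\,2^{-j_n}$. Next, $S_m(f_{s,t})$ is monotone in $s$ and $t$, and its mean is Lipschitz by (A.2). Hence rounding $(s,t)$ down then changes $\mathbb W_n$ by at most $\Omega_{j_n}+C\sqrt n\,2^{-j_n}$. Rounding successively to coarser grids gives
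$$
\omega(\mathbb W_n,2^{-j_0})\le4\sum_{j=j_0}^{j_n}\Omega_j+C\sqrt n\,2^{-j_n}.
$$
Outside the exceptional event, the right-hand side is at most $\varepsilon\lambda_n$ if first $j_0$ and then $n$ are large. ∎

In the next proof we condition on the predictors, as in [10, 20]. We use the following cumulant bound from [12, Chapter 9]. If $n$ random variables are bounded in modulus by $L$ and have a dependency graph of maximal degree $D$, then the $j$th cumulant of their sum has modulus at most $2^{j-1}j^{j-2}n(D+1)^{j-1}L^j$.

**Lemma 5.** *Let $1\le\lambda_n=o(\sqrt n)$, and let $f$ be a finite linear combination of functions $f_{s,t}$. Along every subsequence on which $\operatorname{var}(S_n(f))/n\to\sigma_f^2$,*
$$
\lambda_n^{-2}\log E\exp\Big(\frac{\lambda_n}{\sqrt n}\big(S_n(f)-ES_n(f)\big)\Big)\to\frac{\sigma_f^2}2 .
$$

**Proof.** Put $u:=\lambda_n/\sqrt n$. Call a sequence of random variables $W_n'$ *negligible* if $\log Ee^{\alpha W'_n}=o(\lambda_n^2)$ for every real $\alpha$. Suppose that $\lambda_n^{-2}\log Ee^{\alpha W_n}\to c\alpha^2$ for every $\alpha$. Then the same holds for $W_n+W'_n$ whenever $W_n'$ is negligible. To see this, apply Hölder's inequality to $W_n+W_n'$ and to $(W_n+W'_n)-W'_n$, and let the exponent on the first factor decrease to $1$.

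Let $\mathcal X$ be generated by all $\mathbf X_i$ and $\xi_{ij}$. Obtain $\bar f(\mathbf x,\mathbf x')$ from $f$ by replacing each $f_{s,t}$ with $K_s(\mathbf x)K_t(\mathbf x')$, and put $g(\mathbf x,\mathbf x'):=\bar f(\mathbf x,\mathbf x')-\bar f(\mathbf x,\mathbf x)$. Then $S_n(f)-ES_n(f)=\Theta_1+\Theta_2+\Theta_3$, where
$$
\Theta_1:=S_n(f)-E(S_n(f)\mid\mathcal X),\qquad \Theta_2:=\sum_{i=1}^n\big(\bar f(\mathbf X_i,\mathbf X_i)-E\bar f(\mathbf X,\mathbf X)\big),\qquad \Theta_3:=S_n(g)-ES_n(g).
$$

Lemma 2(ii) gives $EU_n(g)=o(n)$. Hence, for each fixed $\eta$, Lemma 3(a) applies for all large $n$. It follows that $u\Theta_3$ is negligible and that $\operatorname{var}\Theta_3=o(n)$.

Given $\mathcal X$, the $V_i$ are independent. The summands of $S_n(f)$ are indexed by the edges $(i,N(i))$, and each edge shares a vertex with at most $2\kappa+2$ edges. Put $v_n:=\operatorname{var}(\Theta_1\mid\mathcal X)$. By the cumulant bound, the conditional cumulant series converges in a fixed neighbourhood of $0$. Thus, for fixed $\alpha$,
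$$
\log E(e^{\alpha u\Theta_1}\mid\mathcal X)=\tfrac12\alpha^2u^2v_n+O(nu^3),
$$
with a deterministic error bound, and $nu^3=o(\lambda_n^2)$.

Deleting an index removes or creates boundedly many edges. Writing $v_n$ as a sum of conditional covariances over pairs of edges, we see that it is stable. By (A.4), $u^2(v_n-Ev_n)$ is negligible.

Finally, $\Theta_2$ is a sum of bounded centred i.i.d. variables. With $\beta:=\operatorname{var}\bar f(\mathbf X,\mathbf X)$, we have $\lambda_n^{-2}\log Ee^{\alpha u\Theta_2}\to\alpha^2\beta/2$. Therefore
$$
\begin{aligned}
\log Ee^{\alpha u(\Theta_1+\Theta_2)}&=\tfrac12\alpha^2u^2Ev_n+\log E\exp\big(\alpha u\Theta_2+\tfrac12\alpha^2u^2(v_n-Ev_n)\big)+o(\lambda_n^2)\\
&=\tfrac12\alpha^2\lambda_n^2\,(Ev_n/n+\beta)+o(\lambda_n^2).
\end{aligned}
$$
Since $Ev_n+n\beta=\operatorname{var}(\Theta_1+\Theta_2)=\operatorname{var}S_n(f)+o(n)$, adding the negligible term $u\Theta_3$ completes the proof. ∎

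### Deviations of $\mathbb H_n$

**Lemma 6.** *Let $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$. Let $r,\varepsilon>0$ and $h_n\in r\mathcal B_n$. Then*
$$
\limsup_n\lambda_n^{-2}\log P\big(\operatorname{dist}(\mathbb H_n/\lambda_n,r\mathcal B_n)\ge\varepsilon\big)\le-r^2/2,
$$
$$
\liminf_n\lambda_n^{-2}\log P\big(\|\mathbb H_n/\lambda_n-h_n\|<\varepsilon\big)\ge-r^2/2 .
$$

**Proof.** Fix $\Lambda>r^2/2$, and let $\pi$ denote restriction to a finite grid in $\mathbb I^2$. By Lemma 4 and the equicontinuity of $\bigcup_n\mathcal B_n$, the grid can be chosen so fine that, for large $n$ and outside an event of probability at most $e^{-\Lambda\lambda_n^2}$,
$$
\|\mathbb H_n/\lambda_n-h\|\le|\pi\mathbb H_n/\lambda_n-\pi h|_\infty+\varepsilon/2\qquad\text{for all }h\in r\mathcal B_n .
$$
It therefore suffices to prove both bounds for the restrictions, with $\varepsilon/2$ in place of $\varepsilon$.

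Let $\Sigma_n$ be the covariance matrix of $\pi\mathbb H_n$ and let $B$ be the Euclidean unit ball. Then $\pi\mathcal B_n=\Sigma_n^{1/2}B$. By compactness, it is enough to consider subsequences along which $\Sigma_n\to\Sigma$ and $\pi h_n\to x$. Along these, $\pi\mathcal B_n\to\Sigma^{1/2}B$ in Hausdorff distance, and $x\in r\Sigma^{1/2}B$.

By Lemma 5, the limiting scaled logarithmic moment generating function of $\pi\mathbb H_n/\lambda_n$ is $y\mapsto y^\top\Sigma y/2$, which is finite and differentiable. The Gärtner–Ellis theorem [7, Theorem 2.3.6] gives a large deviation principle with speed $\lambda_n^2$. Its rate function is at most $r^2/2$ exactly on $r\Sigma^{1/2}B$. Apply the upper bound to the closed set of points at distance at least $\varepsilon/4$ from $r\Sigma^{1/2}B$. Apply the lower bound to the open ball of radius $\varepsilon/4$ about $x$. ∎

The passage to the iterated logarithm follows the classical blocking scheme. The changes of the graph are controlled by the first coordinate in Lemma 4.

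**Lemma 7.** *Let $\lambda_n=\sqrt{2\log\log n}$. Then $\operatorname{dist}(\mathbb H_n/\lambda_n,\mathcal B_n)\to0$ almost surely. For every deterministic sequence $h_n\in\mathcal B_n$, almost surely $\liminf_n\|\mathbb H_n/\lambda_n-h_n\|=0$.*

**Proof.** Fix $0<\varepsilon<1/2$. Take $\delta\le\varepsilon^4$ as in Lemma 4 with $\Lambda=1$, so that the exceptional probability there is $(\log n)^{-2}$.

For the first assertion, let $n_k:=\lfloor(1+\delta/2)^k\rfloor$. By Lemma 6, for large $k$,
$$
P\big(\operatorname{dist}(\mathbb H_{n_k}/\lambda_{n_k},(1+\varepsilon)\mathcal B_{n_k})\ge\varepsilon\big)\le(\log n_k)^{-1-\varepsilon}.
$$
The Borel–Cantelli lemma shows that almost surely, for large $k$ and all $n_{k-1}<n\le n_k$,
$$
\operatorname{dist}(\mathbb H_{n_k}/\lambda_{n_k},\mathcal B_{n_k})\le C\varepsilon,\qquad \big\|\sqrt{n/n_k}\,\mathbb H_n-\mathbb H_{n_k}\big\|\le\varepsilon\lambda_{n_k}.
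$$
By (A.7), each element $E(\zeta\mathbb H_{n_k})$ of $\mathcal B_{n_k}$ is within $C\delta^{1/4}\le C\varepsilon$ of $\sqrt{n/n_k}\,E(\zeta\mathbb H_n)$. Since $\lambda_n/\lambda_{n_k}\to1$, we obtain
$$
\limsup_n\operatorname{dist}(\mathbb H_n/\lambda_n,\mathcal B_n)\le C\varepsilon .
$$

For the second assertion, take an integer $\vartheta\ge1/\delta$. Put $n_k:=\vartheta^k$ and $J_k:=\{n_{k-1}+1,\dots,n_k\}$. The processes
$$
\mathbb H'_k(s,t):=n_k^{-1/2}\big(S_{J_k}(f_{s,t})-ES_{J_k}(f_{s,t})\big)
$$
are independent. By relabelling, $(\mathbb H_{n_k},\mathbb H_k')$ has the law of $(\mathbb W_{n_k}(1,\cdot),\mathbb W_{n_k}(1-1/\vartheta,\cdot))$. Hence, for large $k$,
$$
P\big(\|\mathbb H_{n_k}-\mathbb H'_k\|>\varepsilon\lambda_{n_k}\big)\le(\log n_k)^{-2}. \tag{A.9}
$$
Together with Lemma 6 for $r=1-\varepsilon$, this gives, for large $k$,
$$
P\big(\|\mathbb H_k'/\lambda_{n_k}-(1-\varepsilon)h_{n_k}\|<2\varepsilon\big)\ge(\log n_k)^{-(1-\varepsilon)}-(\log n_k)^{-2}.
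$$
These lower bounds are not summable, whereas the bounds in (A.9) are. The two Borel–Cantelli lemmas give $\liminf_n\|\mathbb H_n/\lambda_n-h_n\|\le C\varepsilon$ almost surely. Now let $\varepsilon\downarrow0$ along a sequence. ∎

### Proof of Theorem 1

The convergence of $\psi_n$ was shown after Lemma 2. We first relate $D_n$ to $\mathbb H_n$.

Let $q_n(s)$ be the order statistic of $V_1,\dots,V_n$ with index $\min\{n,\lfloor(n+1)s\rfloor\}$, the order statistic with index $0$ being $0$. Then
$$
D_n(s,t)=H_n(q_n(s),q_n(t)),\qquad |H_n(q_n(s),1)-s|\le1/n .
$$
Since $\psi_n(s,1)=s$, it follows that
$$
\big|q_n(s)-s+n^{-1/2}\mathbb H_n(q_n(s),1)\big|\le1/n,\qquad |q_n(s)-s|\le\rho_n:=n^{-1/2}\|\mathbb H_n\|+1/n .
$$
With (A.2) we obtain
$$
\|D_n-\psi_n\|\le(2+\kappa)\rho_n,\qquad
\sqrt n\,\big\|D_n-\Psi_n(\mathbb H_n/\sqrt n)\big\|\le(2+\kappa)\big(\omega(\mathbb H_n,\rho_n)+n^{-1/2}\big). \tag{A.10}
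$$

*(i)* The variable $\sqrt n\|\mathbb H_n\|=\sup_{s,t}|S_n(f_{s,t})-n\psi_n(s,t)|$ is stable: delete $k$ from the sum and keep the centring. By (A.4),
$$
P\big(\big|\|\mathbb H_n\|-E\|\mathbb H_n\|\big|>y\big)\le2e^{-y^2/C}.
$$
Apply Lemma 4 with $\lambda_n=\varepsilon=\Lambda=1$. Since $\mathbb W_n(0,\cdot)=0$, we have $\|\mathbb H_n\|\le\lceil1/\delta\rceil$ with probability greater than $1/2$ for $n\ge n_0$. For smaller $n$, we have $\|\mathbb H_n\|\le\sqrt{n_0}$. Comparison with the last display shows that $E\|\mathbb H_n\|$ is bounded by a constant depending only on $d$. Hence $P(\|\mathbb H_n\|>y)\le Ce^{-y^2/C}$, and (i) follows from (A.10).

The same bound gives $P(\rho_n>\delta)\le Ce^{-n\delta^2/C}$. Thus Lemma 4 and (A.10) show that, whenever $1\le\lambda_n=o(\sqrt n)$ and $\varepsilon>0$,
$$
\lambda_n^{-2}\log P\big(\sqrt n\,\|D_n-\Psi_n(\mathbb H_n/\sqrt n)\|>\varepsilon\lambda_n\big)\to-\infty. \tag{A.11}
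$$

*(ii)* By (A.7), every subsequence has a further subsequence along which the covariance functions of $\mathbb H_n$ converge uniformly. Along it, the tight sequence $\mathbb G_n$ converges weakly to a continuous Gaussian process. Lemmas 5 and 4 with $\lambda_n=1$ give finite-dimensional convergence of $\mathbb H_n$ to the same process, and asymptotic equicontinuity. So $\mathbb H_n$ converges weakly to it as well.

Weak convergence to a separable limit is metrized by the bounded Lipschitz distance [25, Section 1.12]. Therefore this distance between $\mathbb H_n$ and $\mathbb G_n$ tends to zero along the full sequence. The maps $h\mapsto\sqrt n(\Psi_n(h/\sqrt n)-\psi(A))$ are $(2+\kappa)$-Lipschitz by (A.2). Now (A.11) with $\lambda_n=1$ proves (ii).

*(iii)* Put $\lambda_n=\sqrt n\,b_n$. For every $h\in r\mathcal B_n$, (A.2) gives
$$
\frac{\|D_n-\Psi_n(b_nh)\|}{b_n}\le\frac{\|D_n-\Psi_n(\mathbb H_n/\sqrt n)\|}{b_n}+(2+\kappa)\|\mathbb H_n/\lambda_n-h\|. \tag{A.12}
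$$
Both bounds follow from (A.11) and Lemma 6. The lower bound is uniform in $F$ because the sequence $h_n$ in Lemma 6 is arbitrary.

*(iv)* Take $b_n=a_n$. Lemma 7 and the relative compactness of $\bigcup_n\mathcal B_n$ imply that, almost surely, $\rho_n\to0$ and $\omega(\mathbb H_n,\rho_n)=o(\lambda_n)$. By (A.10), the first term on the right of (A.12) tends to zero almost surely. The first two assertions now follow from Lemma 7.

The first of them gives "$\le$" in (1). The second gives "$\ge$" if we choose $F_n$ with $\|F_n-\psi(A)\|\ge r_n-a_n/n$. The estimate for $r_n$ follows from (A.2) and $\Psi_n(0)=\psi_n$. ∎

### Proof of Theorem 2

*Step 1: the covariance.* Put $\chi_i(s):=\mathbf 1\{V_i\le s\}-K_s(\mathbf X_i)$. Then $\mathbb H_n=\mathbb H_n^{0}+\mathbb H_n^{1}+\mathbb H_n^{2}$, where
$$
\begin{aligned}
\mathbb H_n^0(s,t)&:=n^{-1/2}\sum_i\big(K_s(\mathbf X_i)K_t(\mathbf X_{N(i)})-\psi_n(s,t)\big),\\
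\mathbb H_n^1(s,t)&:=n^{-1/2}\sum_i\big(\chi_i(s)K_t(\mathbf X_{N(i)})+K_s(\mathbf X_i)\chi_{N(i)}(t)\big),\\
\mathbb H_n^2(s,t)&:=n^{-1/2}\sum_i\chi_i(s)\chi_{N(i)}(t).
\end{aligned}\tag{A.13}
$$
Given $\mathcal X$, the $\chi_i$ are independent and centred, with covariance $c_{\mathbf X_i}$. So the three processes are mutually uncorrelated, and
$$
\begin{aligned}
\operatorname{cov}\big(\mathbb H_n^2(s,t),\mathbb H_n^2(s',t')\big)=E\big(&c_{\mathbf X_1}(s,s')c_{\mathbf X_{N(1)}}(t,t')\\
&+\mathbf 1\{N(N(1))=1\}\,c_{\mathbf X_1}(s,t')c_{\mathbf X_{N(1)}}(t,s')\big).
\end{aligned}\tag{A.14}
$$
By Lemma 2(ii), replacing $\mathbf X_{N(1)}$ with $\mathbf X_1$ in (A.14) causes an error $o(1)$. As for $\Theta_3$ in Lemma 5, $\mathbb H_n^0(s,t)$ differs by $o(1)$ in $L^2$ from
$$
n^{-1/2}\sum_i\big(K_s(\mathbf X_i)K_t(\mathbf X_i)-\psi(A)(s,t)\big).
$$
Let $\nu_i\le\kappa$ be the in-degree of $i$. By conditional independence, the squared $L^2$ distance between $\mathbb H_n^1(s,t)$ and
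$$
n^{-1/2}\sum_i\big(K_t(\mathbf X_i)\chi_i(s)+\nu_iK_s(\mathbf X_i)\chi_i(t)\big)
$$
is at most $C\sup_vE|K_v(\mathbf X_{N(1)})-K_v(\mathbf X_1)|^2=o(1)$. So far no density has been used.

Now let $p$ be the density of $\mathbf X$, and condition on $\mathbf X_1=\mathbf x$, a Lebesgue point with $p(\mathbf x)>0$. On each fixed ball, the intensity of the points $(np(\mathbf x))^{1/d}(\mathbf X_j-\mathbf x)$, $2\le j\le n$, tends to $1$ in $L^1$. Their restriction to that ball therefore converges in total variation to a unit Poisson process.

Suppose that every cone from Lemma 2 contains a point within distance $R$ of the origin. Then $\nu_1$ and the event $\{N(N(1))=1\}$ are determined by the points within distance $2R$. For the Poisson process, this supposition has probability tending to $1$ as $R\to\infty$. Hence the conditional joint law of $\nu_1$ and $\mathbf 1\{N(N(1))=1\}$ converges to its Poisson counterpart, which does not depend on $\mathbf x$. Since $E\nu_1=1$ for every $n$, we get, almost surely,
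$$
E(\nu_1\mid\mathbf X_1)\to1,\qquad E(\nu_1^2\mid\mathbf X_1)\to1+\mathfrak o_d,\qquad P(N(N(1))=1\mid\mathbf X_1)\to\mathfrak q_d .
$$

Write $\nu_i=1+(\nu_i-1)$, and note that $\zeta_{s,t}$ is distributed as $K_s(\mathbf X_1)K_t(\mathbf X_1)+K_t(\mathbf X_1)\chi_1(s)+K_s(\mathbf X_1)\chi_1(t)$, jointly in $(s,t)$. Bounded convergence shows that the covariance of $\mathbb H_n$ tends to (2).

The proof of Theorem 1(ii) now gives $\mathbb H_n\rightsquigarrow\mathbb G$ and $\mathbb G_n\rightsquigarrow\mathbb G$. In particular, $\mathbb G$ is continuous and $\mathcal B$ is compact. The restrictions of $\mathcal B_n$ to any finite grid converge to those of $\mathcal B$, as in Lemma 6. By equicontinuity, $\mathcal B_n\to\mathcal B$ in Hausdorff distance.

*Step 2: differentiability.* Assume (S), and let $n^{-1/2}\le\varepsilon_n\to0$. We claim that
$$
\big\|\varepsilon_n^{-1}\big(\Psi_n(\varepsilon_nh)-\psi_n\big)-\dot\Psi h\big\|\to0\quad\text{uniformly for $h$ in compact subsets of }\mathcal C_0. \tag{A.15}
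$$
Let $k_s\ge0$ be the $L^1$ derivative of $K_s$. By (A.1),
$$
\partial_1\psi_n(s,t)=E\big(k_s(\mathbf X_1)K_t(\mathbf X_{N(1)})\big),\qquad \partial_2\psi_n(s,t)=E\big(K_s(\mathbf X_1)k_t(\mathbf X_{N(1)})\big).
$$
Thus, for every $L>0$,
$$
|\partial_1\psi_n-\partial_1\psi(A)|(s,t)\le E(k_s(\mathbf X)-L)_++L\,E|K_t(\mathbf X_{N(1)})-K_t(\mathbf X_1)|,
$$
$$
|\partial_2\psi_n-\partial_2\psi(A)|(s,t)\le E|k_t(\mathbf X_{N(1)})-k_t(\mathbf X_1)| .
$$
The set $\{k_s:\delta\le s\le1-\delta\}$ is compact in $L^1(\mu)$, hence uniformly integrable. By Lemma 2(ii), $\partial_1\psi_n\to\partial_1\psi(A)$ uniformly on $[\delta,1-\delta]\times\mathbb I$. The same truncation shows that the limit is continuous there. The corresponding statements hold for $\partial_2$ on $\mathbb I\times[\delta,1-\delta]$.

The mean value theorem now proves (A.15) for a fixed $h$ such that $h(\cdot,1)$ is smooth with compact support in $(0,1)$. Such functions are dense in $\mathcal C_0$. All maps in (A.15) are Lipschitz with a common constant, so the claim follows.

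*Step 3: conclusion.* Part (i) follows from Theorem 1(ii), (A.15) and tightness.

By (A.15) and Step 1, for $b_n$ as in Theorem 1(iii), the sets $(\mathcal E_n(rb_n)-\psi_n)/b_n$ converge to $r\dot\Psi\mathcal B$ in Hausdorff distance. Also $\sup_{h\in\mathcal B}\|\dot\Psi h\|=\sigma$. Part (ii) follows from the upper bound of Theorem 1(iii) for $r\sigma<1$ and from its lower bound for $r\sigma>1$.

For (iii), apply Theorem 1(iv). Its first assertion gives relative compactness and shows that all limit points lie in $\dot\Psi\mathcal B$. Its second assertion shows that every element of a countable dense subset of $\dot\Psi\mathcal B$ is a limit point.

It remains to see that $\sigma>0$. Since $\mathbb H_n^2(\cdot,1)=0$, (A.13) and (A.14) give $\operatorname{var}\dot\Psi\mathbb G(s,s)\ge E(c(s,s)^2)$. If this vanished for all $s$, every $K_s$ would be an indicator. Then $(K_{s+\delta}-K_s)/\delta$ would have norm $1$ in $L^1(\mu)$ and be supported on a set of measure $\delta$. This contradicts (S). ∎

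### Proof of Lemma 1

We have
$$
\psi_n(s,t)-\psi(A)(s,t)=E\big(K_s(\mathbf X_1)\,(K_t(\mathbf X_{N(1)})-K_t(\mathbf X_1))\big).
$$

*(i)* On the line, each edge joins consecutive order statistics, and each gap is used at most twice. Hence $\sum_i|K_t(X_{N(i)})-K_t(X_i)|\le2L$. Take expectations and divide by $n$.

*(ii)* Write $K_s(\mathbf x)(K_t(\mathbf y)-K_t(\mathbf x))$ as
$$
-\tfrac12\big(K_s(\mathbf y)-K_s(\mathbf x)\big)\big(K_t(\mathbf y)-K_t(\mathbf x)\big)+\tfrac12\big(K_s(\mathbf x)+K_s(\mathbf y)\big)\big(K_t(\mathbf y)-K_t(\mathbf x)\big).
$$
The pair $(\mathbf X_1,\mathbf X_{N(1)})$ has density $(n-1)p(\mathbf x)p(\mathbf y)w_n(\mathbf x,\mathbf y)$, where
$$
w_n(\mathbf x,\mathbf y):=\big(1-\mu(B(\mathbf x,|\mathbf x-\mathbf y|))\big)^{n-2}.
$$
With constants that now also depend on $\|p\|$, the first term contributes at most
$$
Cn\int|\mathbf v|^2e^{-n|\mathbf v|^d/C}\,d\mathbf v=O(n^{-2/d}).
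$$

The second term is antisymmetric in $(\mathbf x,\mathbf y)$. In its expectation we may therefore replace $w_n(\mathbf x,\mathbf y)$ by $(w_n(\mathbf x,\mathbf y)-w_n(\mathbf y,\mathbf x))/2$. For $n\ge4$ and $\mathbf x,\mathbf y\in\mathcal S$, with $\mathbf v=\mathbf y-\mathbf x$ and $r=|\mathbf v|$,
$$
|w_n(\mathbf x,\mathbf y)-w_n(\mathbf y,\mathbf x)|\le ne^{-nr^d/C}\,\big|\mu(B(\mathbf x,r))-\mu(B(\mathbf x+\mathbf v,r))\big| .
$$
By Fubini's theorem and the condition on $p$, the last factor has integral at most $Cr^{d+1}$ over $\mathbf x$. So the second term contributes at most
$$
Cn^2\int|\mathbf v|^{d+2}e^{-n|\mathbf v|^d/C}\,d\mathbf v=O(n^{-2/d}).
$$
Both bounds are uniform in $(s,t)$. ∎

### Proof of Theorem 3

*Step 1: differentiability.* Up to an additive constant, $\theta(F)=\int F\,dm$ for a finite measure $m$ on $\mathbb I^2$. For $\phi$, $\varrho_S$ and $\gamma$ respectively, $w(u,v):=m([u,1]\times[v,1])$ equals
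$$
6(1-u\vee v),\qquad 12(1-u)(1-v),\qquad 4(1-u\vee v)+4(1-u-v)_+ .
$$

Let $n^{-1/2}\le\varepsilon_n\to0$, and let $g$ be smooth with compact support in $(0,1)$. For large $n$, the map $\tau_n(t):=t-\varepsilon_ng(t)$ is an increasing bijection of $\mathbb I$, and $\tau_n^{-1}(u)=u+\varepsilon_ng(u)+O(\varepsilon_n^2)$ uniformly. By Fubini's theorem,
$$
\int\psi_n(\tau_n(s),\tau_n(t))\,dm(s,t)=E\,w\big(\tau_n^{-1}(V_1),\tau_n^{-1}(V_{N(1)})\big).
$$
The quotients $\big(w(\tau_n^{-1}(u),\tau_n^{-1}(v))-w(u,v)\big)/\varepsilon_n$ are bounded. Since $\tau_n^{-1}$ commutes with maxima, they converge to the function $w_g(u,v)$ given respectively by
$$
-6g(u\vee v),\qquad -12\big(g(u)(1-v)+(1-u)g(v)\big),\qquad -4g(u\vee v)-4\big(g(u)+g(v)\big)\mathbf 1\{u+v<1\}.
$$
The convergence is uniform in the first two cases. In the third it is locally uniform off the line $u+v=1$, which is a null set for $(V,V')$ by hypothesis. Since $(V_1,V_{N(1)})\rightsquigarrow(V,V')$, the expectations of the quotients tend to $Ew_g(V,V')$.

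By density and (A.2), we conclude that
$$
\frac{\theta(\Psi_n(\varepsilon_nh))-\theta(\psi_n)}{\varepsilon_n}\to\ell(h):=\int h\,dm+E\,w_{h(\cdot,1)}(V,V') \tag{A.16}
$$
uniformly on compact subsets of $\mathcal C_0$.

*Step 2: the variance.* The functional $\ell$ is integration against a finite signed measure. Put
$$
\sigma_n^2:=\operatorname{var}\ell(\mathbb H_n)=\operatorname{var}\ell(\mathbb G_n).
$$
Then $\sigma_n$ is bounded and $\ell(\mathcal B_n)=[-\sigma_n,\sigma_n]$.

The three processes in (A.13) are uncorrelated, and $\mathbb H_n^2(\cdot,1)=0$. Hence $\sigma_n^2\ge\operatorname{var}\int\mathbb H_n^2\,dm$. Both terms in (A.14) are nonnegative. Dropping the second and using Lemma 2(ii), we get
$$
\liminf_n\sigma_n^2\ge E\iint c(s,s')c(t,t')\,dm(s,t)\,dm(s',t')\ge16\,E\big(\operatorname{var}(V\mid\mathbf X)^2\big).
$$
The last inequality uses $\int_{\mathbb I^2}c(s,s')\,ds\,ds'=\operatorname{var}(V\mid\mathbf X)$. For $\varrho_S$ the integral factorizes. For $\phi$ and $\gamma$ we keep only the part of $m$ on the diagonal and apply Jensen's inequality. The lower bound is positive because $Y$ is not a function of $\mathbf X$.

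*Step 3: conclusion.* Theorem 1(ii) and (A.16) give
$$
\sqrt n\,\big(\theta(D_n)-\theta(\psi_n)\big)/\sigma_n\rightsquigarrow N(0,1).
$$
By Theorem 1(i), the squares of these variables are uniformly integrable. Therefore $E\theta(D_n)=\theta(\psi_n)+o(n^{-1/2})$ and $n\operatorname{var}\theta(D_n)=\sigma_n^2+o(1)$. This proves the moment assertions and (i).

By (A.16), the largest and smallest values of $\theta-\theta(\psi_n)$ on $\mathcal E_n(rb_n)$ are $\pm(r\sigma_n+o(1))b_n$. Take $b_n=\lambda_n/\sqrt n$. The upper bound of Theorem 1(iii) with $r\uparrow1$ and its lower bound with $r\downarrow1$ prove (ii).

Finally, apply Theorem 1(iv) with $F_n=\Psi_n(a_nh_n)$, where $h_n\in\mathcal B_n$ satisfies $\ell(h_n)=\pm\sigma_n$. This proves (iii). ∎

### Details for the examples

*Example 1, item 1.* Under independence, $K_s=s$, and $\dot\Psi\zeta$ is deterministic. For $d=1$, we have $\mathfrak q_1=2/3$, and the in-degree of the origin is binomial with parameters $2$ and $1/2$, so $\mathfrak o_1=1/2$. Hence
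$$
\operatorname{var}\dot\Psi\mathbb G(s,t)=\tfrac12t(1-t)\big(1-(1-s)^2\big)+\tfrac23(s\wedge t-st)^2 .
$$
This is increasing in $s$ on $[0,t]$ and affine in $(1-s)^2$ on $[t,1]$. Its maximum is therefore attained at $s=t$ or $s=1$. For $s=1$ it is at most $1/8$. For $s=t$ it equals $t^2(1-t)(10-7t)/6$, whose maximum is $48/343>1/8$, attained at $t=4/7$.

*Example 1, item 3.* Let $F_X$ be the distribution function of $X$. Then $K_t(x)=t^{1-\beta}\mathbf 1\{F_X(x)\le t^\beta\}$, so $\psi(A)(s,t)=uv^{1-\beta}$ with $u=s\wedge t$ and $v=s\vee t$. By Lemma 1(i), we may replace $\psi_n$ with $\psi(A)$ in (A.15).

With $\tau_n$ as in the proof of Theorem 3,
$$
\psi(A)(\tau_n(s),\tau_n(t))=\tau_n(u)\,\tau_n(v)^{1-\beta}.
$$
Differentiating this expression and using density proves (A.15) with the stated $\dot\Psi$. Step 3 of the proof of Theorem 2 then applies. Here $\sigma>0$ because $E(c(s,s)^2)>0$ for $0<s<1$.

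*Example 2.* Here $K_t(x)=\frac12\mathbf 1\{F_X(x)\le t\}+\frac12\mathbf 1\{1-F_X(x)\le t\}$ has total variation at most $1$. By Lemma 1(i), we may replace $\psi_n$ with $\psi(A)=(M+W)/2$ in $\Psi_n$.

Repeat Step 1 of the proof of Theorem 3 with $(V,V')$ in place of $(V_1,V_{N(1)})$, using dominated convergence. On the line $u+v=1$, which has probability $1/2$, the difference quotient of $4(1-u-v)_+$ tends to
$$
-2\big(g(u)+g(v)\big)+2\,|g(u)+g(v)| .
$$
So the limit in (A.16) is now a bounded linear functional of $h$ plus $\int_0^1|h(t,1)+h(1-t,1)|\,dt$.

Theorem 1(ii) and $\mathbb G_n\rightsquigarrow\mathbb G$ give the asserted limit, with the Brownian bridge $\mathbb B=\mathbb G(\cdot,1)$. Finally, $\mathbb B(t)+\mathbb B(1-t)$ has variance $2\min\{t,1-t\}$, which gives the mean $\frac23\sqrt{2/\pi}$. ∎
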